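# A Short Proof of the Optimal Bound for Robust Flow Time Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online minimization of total flow time on a single preemptive machine, when each job arrives with only an estimate of its size. Gupta, Kumar, Panigrahi, and Wang gave a deterministic algorithm, Balance, that is $O(\mu)$-competitive without knowing the distortion $\mu$ of the estimates. This is optimal up to a constant factor. Their proof, and the later proofs we know of, use dual fitting on a knapsack-cover LP together with a modified instance.

We give a short, elementary proof of their theorem. It needs no linear program, no modified instance, and no size classes, and it gives the ratio $9\mu+3$ for a one-line variant of Balance. The proof combines a parity observation with a charging argument that assigns at most two jobs to each unfinished job of the optimum. The same argument gives $O(\mu)$ bounds for the original Balance and, using its published structural properties, for the earlier ZigZag algorithm.

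## 1 Introduction

Suppose jobs arrive over time at a single machine that allows preemption, and we want to minimize the total time they spend in the system. If sizes are revealed on arrival, the Shortest Remaining Processing Time rule is optimal [10]. In the *robust scheduling* model of Azar, Leonardi, and Touitou [1], job $j$ reveals only an estimate $\hat p_j$ of its size $p_j$. The *distortion* of an instance is $\mu:=\mu_1\mu_2$, where $\mu_1:=\max_j \hat p_j/p_j$ and $\mu_2:=\max_j p_j/\hat p_j$. An algorithm that is not told these parameters is *distortion-oblivious*.

Azar et al. gave an $O(\mu^2)$-competitive algorithm for known $\mu$ [1]. They then gave the distortion-oblivious algorithm ZigZag, with ratio $O(\mu\log\mu)$, and a lower bound of $\Omega(\mu)$ [2]. Gupta, Kumar, Panigrahi, and Wang [7] closed the gap with their algorithm Balance.

Balance is easy to state, but its analysis takes several steps. For each time, it builds a reduced instance and shows that the algorithm's schedule is unchanged. It then fits two families of dual variables to an LP with knapsack-cover inequalities, and proves feasibility by grouping size classes according to how many jobs they contain. Can the algorithm be compared with the optimum directly?

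### 1.1 Our Results and Techniques

We give a direct proof of the main theorem of [7], with an explicit constant.

**Theorem 1.1 (Main Theorem).** *There is a deterministic, distortion-oblivious online algorithm for total flow time on a single preemptive machine that is $(9\mu+3)$-competitive on every instance of distortion $\mu$.*

**The Algorithm.** Order the jobs by their estimates. Call a job *full* if it has never been processed, and *partial* otherwise. If at least a third of the alive jobs are full, process the smallest alive job; otherwise, process the smallest partial job. This is the rule of [7], without the rounding into classes and with $1/3$ in place of $1/4$.

**The Analysis.** As in earlier work, it suffices to bound the number of full jobs at a fixed time. Let $O$ be the set of jobs the optimum has alive at that time. Suppose that, on every prefix of the order, the algorithm had no more remaining work than the optimum. A one-line integral would then bound the number of full jobs by $\mu|O|$.

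The algorithm can fall behind on a prefix only by skipping the smallest alive job. We show that at every skip the number of partial jobs is odd, and the three smallest jobs are full, partial, and partial. By parity, the third of these jobs was not last processed during a skip. So the algorithm is not behind on the prefix that ends just before that job, and this locates a job of $O$ to which the skip can be charged.

The result is a single set $Y$ of at most $2|O|$ jobs that makes up the algorithm's deficit on all prefixes at once. The same integral now bounds the number of full jobs by $\mu(|O|+|Y|)\le 3\mu|O|$.

### 1.2 Related Work

With no information about sizes, the best randomized competitive ratio for $n$ jobs is $\Theta(\log n)$ [4, 9]. Becchetti, Leonardi, Marchetti-Spaccamela, and Pruhs [3] obtained a constant ratio when the power-of-two class of each size is known. They did so by keeping a constant fraction of the jobs full, an idea that [2], [7], and this paper all use.

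The closest works to ours are [7] and [2]. The balancing rule is from [7], and our Claim 3.1 and Lemma 3.2 sharpen Claims 5.10 and 5.3 of that paper. Comparing remaining work on prefixes is a standard technique, and we follow its use in [2]. In particular, [2, Propositions 3.19 and 3.20] find a job of the optimum between a prefix on which the algorithm is behind and one on which it is not. The latter prefix comes from the alternating job types built into ZigZag. Our integral is a continuous form of the telescoping sum in [2, Lemma 3.13].

We add two things. The first is that the balancing rule produces such an alternation by itself, through parity. The second is the set $Y$, which replaces both the counting of "far-behind" classes that costs [2] a factor of $\log\mu$ and the dual fitting of [7].

Balance has since been extended to jobs that are revealed gradually [8], and to estimates that arrive while a job is running [6]. The result of [6] also implies the $O(\mu)$ bound. Its proof replaces the reduced instance by effective sizes and classes, and both [6] and [8] rely on dual fitting. We do not treat these more general models. For a simplified analysis in the different $\varepsilon$-clairvoyant model, see [5].

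**Paper Outline.** Section 2 states the algorithm, and Section 3 proves Theorem 1.1 without using any outside result. Section 4, which is not needed for the theorem, applies the argument to the original Balance and to ZigZag.

### 1.3 Preliminaries and Notation

There are finitely many jobs. Job $j$ has a release time $r_j\ge0$, a size $p_j>0$, and an estimate $\hat p_j>0$, so that
$$\hat p_j/\mu_1\le p_j\le \mu_2\,\hat p_j .$$
As in [7], release times and sizes are integers, and at most one job is processed in each *slot* $t$, meaning the interval $[t,t+1)$. Remark 3.7 removes the integrality assumption. For a set $S$ of jobs, let $p(S):=\sum_{j\in S}p_j$.

A job with completion time $C_j$ is *alive* at time $t$ if $r_j\le t<C_j$. Let $A(t)$ be the set of jobs alive in the algorithm's schedule, so that its total flow time is $\sum_t|A(t)|$. Split $A(t)$ into the *partial* jobs $P(t)$, which were processed in some slot before $t$, and the *full* jobs $F(t)$. For convenience we add an idle slot $-1$, with $A(-1)=\emptyset$.

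Fix a total order $\prec$ on the jobs by increasing estimate, with ties broken by order of arrival. The words *smaller* and *larger* always refer to this order. A *prefix* is a set of jobs that contains every job smaller than any of its members.

## 2 The Algorithm

In each slot $t$ with $A(t)\ne\emptyset$, the algorithm does the following.

> If $|P(t)|\le 2|F(t)|$, process the smallest job of $A(t)$. Otherwise, process the smallest job of $P(t)$.

This rule is deterministic and online, and it does not involve $\mu_1$ or $\mu_2$. Two properties are immediate from it.

**Fact 2.1.** *(a) If job $j$ is first processed in slot $u$, then $j$ is the smallest job of $A(u)$, and $|P(u)|\le2|F(u)|$. (b) While $j$ is partial, no job larger than $j$ is processed.*

## 3 The Analysis

### 3.1 Properties of the Algorithm

Let $P_{\succeq j}(t)$ and $F_{\succeq j}(t)$ be the partial and the full jobs at time $t$ that are no smaller than $j$.

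**Claim 3.1.** *For every $j\in P(t)$, we have $|P_{\succeq j}(t)|\le 2|F_{\succeq j}(t)|+3$. Consequently, $|A(t)|\le 3|F(t)|+3$ for all $t$.*

*Proof.* Let $u<t$ be the slot in which $j$ was first processed. By Fact 2.1, $j$ was the smallest job of $A(u)$, and no larger job has been processed since. Hence $P_{\succeq j}(t)=P(u)\cup\{j\}$ and $F_{\succeq j}(t)\supseteq F(u)\setminus\{j\}$. Therefore
$$|P_{\succeq j}(t)|=|P(u)|+1\le 2|F(u)|+1\le 2|F_{\succeq j}(t)|+3 .$$
For the second statement, take $j$ to be the smallest partial job, if there is one. ∎

Call slot $t$ a *skip* if $A(t)$ is non-empty and its smallest job is not processed.

**Lemma 3.2 (Skip Lemma).** *If slot $t$ is a skip, then $|P(t)|$ is odd. Moreover, the three smallest jobs $y\prec g\prec s$ of $A(t)$ exist, $y$ is full, $g$ and $s$ are partial, and $g$ is processed.*

*Proof.* Write $P=P(t)$ and $F=F(t)$. At a skip, $|P|\ge2|F|+1$ and the smallest alive job $y$ is full, so $|P|\ge 3$. Let $g\prec s$ be the two smallest partial jobs; the algorithm processes $g$.

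Since $y\prec g$, Claim 3.1 for $g$ gives $|P|\le 2(|F|-1)+3$. Hence $|P|=2|F|+1$, which is odd. If a second full job were smaller than $s$, then Claim 3.1 for $s$ would give $|P|-1\le 2(|F|-2)+3$. This says $|P|\le 2|F|$, a contradiction. ∎

### 3.2 Comparing the Remaining Work

Fix an optimal schedule and a time $t^\star\ge0$, and let $O$ be the set of jobs alive in that schedule at $t^\star$. For a set $S$ of jobs, let $V(S)$ and $V^*(S)$ be the total remaining work of its alive jobs at time $t^\star$, in the algorithm and in the optimum respectively. Let $\mathrm{last}(S)\ge-1$ be the last slot before $t^\star$ in which the algorithm processes no job of $S$.

**Claim 3.3.** *If $\mathrm{last}(S)\le u<t^\star$, then $V(S)\le V^*(S)+p(S\cap A(u))$.*

*Proof.* Let $W$ be the total size of the jobs of $S$ released in $(u,t^\star]$, and let $L:=t^\star-u-1$. The algorithm spends all $L$ slots $u+1,\dots,t^\star-1$ on $S$, so $V(S)\le p(S\cap A(u))+W-L$. The optimum has only these slots for the jobs counted in $W$, so $V^*(S)\ge W-L$. ∎

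Say that a prefix $S$ is *behind* if $V(S)>V^*(S)$. In that case, Claim 3.3 shows that some job of $S$ is alive in slot $\mathrm{last}(S)$. The smallest job alive in that slot then belongs to $S$, and so it is not processed. Thus:
$$\text{if a prefix } S\text{ is behind, then }\mathrm{last}(S)\text{ is a skip.}\tag{3.1}$$

The next lemma finds a job of the optimum to pay for this skip.

**Lemma 3.4.** *Suppose the prefix $S$ is behind, and let $t:=\mathrm{last}(S)$. Then there is a job $o\in O\setminus S$ such that at most two jobs of $A(t)$ are smaller than $o$.*

*Proof.* By (3.1), slot $t$ is a skip. Let $y\prec g\prec s$ be as in Lemma 3.2, and define the prefix $S':=\{j: j\prec s\}$. Job $g$ is processed in slot $t$, so $g\notin S$, and hence $S\subseteq S'$. Since also $g\in S'$, the slot $t':=\mathrm{last}(S')$ comes before $t$.

We claim that $S'$ is not behind. Suppose it is. Then $t'$ is a skip by (3.1), so slot $t'$ processes the smallest job of $P(t')$. Job $s$ is partial at time $t$, and it is not processed in slots $t'+1,\dots,t-1$. As no job is started in a skip, $s\in P(t')$. The job processed in slot $t'$ lies outside $S'$, so it is $s$ itself, and $P(t')\cap S'=\emptyset$.

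In slots $t',\dots,t-1$, the only job outside $S'$ that is processed is $s$, which is still alive at time $t$. Hence $P(t)\setminus S'=P(t')$. Also $P(t)\cap S'=\{g\}$. So $|P(t)|=|P(t')|+1$, although both numbers are odd by Lemma 3.2. This contradiction proves the claim.

It follows that
$$V^*(S')\ge V(S')\ge V(S)>V^*(S),$$
so some job $o\in O$ lies in $S'\setminus S$. Since $o\prec s$, the only jobs of $A(t)$ that can be smaller than $o$ are $y$ and $g$. ∎

For each $o\in O$, let $u_o$ be the last slot $u<t^\star$ in which at most two jobs of $A(u)$ are smaller than $o$. Such a slot exists, since slot $-1$ qualifies. Define
$$Y_o:=\{j\in A(u_o): j\prec o\},\qquad Y:=\bigcup_{o\in O}Y_o .$$
Then $|Y|\le 2|O|$, and $Y$ does not depend on any choice of prefix.

**Lemma 3.5 (Covering Lemma).** *Every prefix $S$ satisfies $V(S)\le p(S\cap O)+p(S\cap Y)$.*

*Proof.* Since $V^*(S)\le p(S\cap O)$, we may assume that $S$ is behind. Lemma 3.4 then gives a job $o\in O\setminus S$ with $u_o\ge\mathrm{last}(S)$. Every job of $S$ is smaller than $o$, so $S\cap A(u_o)\subseteq S\cap Y_o$. Now apply Claim 3.3 with $u=u_o$. ∎

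### 3.3 Putting It Together

The distortion enters only in the step from work to numbers of jobs.

**Lemma 3.6.** *$|F(t^\star)|\le 3\mu|O|$.*

*Proof.* For $x>0$, let $S_x$ be the prefix $\{j:\hat p_j\le x\}$. For a set $X$ of jobs, let $w_X(x):=\sum_{j\in X\cap S_x}\hat p_j$. A full job $j$ has remaining work $p_j\ge\hat p_j/\mu_1$, and every job has $p_j\le\mu_2\hat p_j$. So Lemma 3.5 gives
$$w_{F(t^\star)}(x)\ \le\ \mu_1V(S_x)\ \le\ \mu\,\bigl(w_O(x)+w_Y(x)\bigr).\tag{3.2}$$
For every set $X$,
$$\int_0^\infty \frac{w_X(x)}{x^2}\,dx=\sum_{j\in X}\hat p_j\int_{\hat p_j}^\infty\frac{dx}{x^2}=|X| .$$
Dividing (3.2) by $x^2$ and integrating yields $|F(t^\star)|\le\mu(|O|+|Y|)\le3\mu|O|$. ∎

*Proof of Theorem 1.1.* If $O=\emptyset$, then $Y=\emptyset$, and Lemma 3.5 for the set of all jobs gives $A(t^\star)=\emptyset$. Otherwise, Claim 3.1 and Lemma 3.6 give
$$|A(t^\star)|\le 9\mu|O|+3\le(9\mu+3)|O| .$$
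Summing over $t^\star$ proves the theorem. ∎

**Remark 3.7.** The proof also works for real release times and sizes. Cut the time axis at all releases, at the algorithm's completions, and at $t^\star$, and use the pieces as slots. The algorithm's choice does not change within a piece, because a newly started job is both the smallest alive job and the smallest partial job. In Claim 3.3, take $L$ to be the time from the end of slot $u$ to $t^\star$. In the last step, integrate over $t^\star$.

## 4 The Original Balance and ZigZag

Lemmas 3.4–3.6 use nothing about the algorithm except the Skip Lemma. They use oddness only to rule out two skips whose numbers of partial jobs differ by one. The order $\prec$ may also be chosen in hindsight, provided it is consistent with the estimates. These observations let us analyze two earlier algorithms.

**Corollary 4.1.** *The algorithm Balance of [7], with any tie-breaking, is $(24\mu+4)$-competitive. The algorithm ZigZag of [2] is $(30\mu+3)$-competitive.*

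*Proof.* Both algorithms use only the class $\lfloor\log_2\hat p_j\rfloor$ of each job. Round each estimate down to a power of two, which at most doubles the distortion. Order the jobs by class, and within a class by the time the algorithm first processes them. Once the Skip Lemma holds in the weaker form above, Lemma 3.6 gives $|F(t^\star)|\le6\mu|O|$, and $O=\emptyset$ again forces $A(t^\star)=\emptyset$.

*Balance.* Under this order, Balance is the rule of Section 2 with the test $|P|\le3|F|$. The proof of Claim 3.1 gives $|P_{\succeq j}|\le3|F_{\succeq j}|+4$, and hence $|A|\le 4|F|+4$. At a skip, $|P|\ge3|F|+1$, and the bound for $g$ forces $|P|=3|F|+1\equiv1\pmod 3$. A second full job smaller than $s$ would give $|P|-1\le3(|F|-2)+4$, which is false. So the weaker Skip Lemma holds, and $|A(t^\star)|\le(24\mu+4)|O|$.

*ZigZag.* We use the following properties from [2, Algorithm 1, Observation 3.7, and Corollary 3.12].

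1. ZigZag never idles while a job is alive. It starts a job only in the lowest alive class, and only if that class has no partial job. Otherwise it processes the partial job of lowest class.
2. Suppose it processes $g$ while a job of lower class is alive. Then there is exactly one such job, and $g$ has type *zag*. Moreover, no full job has its class in the closed interval from the class of $g$ to that of the next partial job.
3. Counting the partial jobs from the highest class down, zag jobs occur only in even positions.
4. At all times, $|P|\le4|F|+3$.

By property 1, every skip falls under property 2. So at a skip, the three smallest jobs are full, partial, and partial, and the second is processed. By property 3, $|P|$ is then even. Thus the weaker Skip Lemma holds, and property 4 gives $|A(t^\star)|\le(30\mu+3)|O|$.

In both cases, summing over $t^\star$ completes the proof. ∎

## 5 Summary and Closing Remarks

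The optimal $O(\mu)$ bound of [7] follows from a parity property of the skips, a charge of two jobs to each unfinished job of the optimum, and one integral. The same argument removes the logarithmic factor from the bound proved for ZigZag in [2].

We have not tried to optimize the constant $9$, and the best possible coefficient of $\mu$ remains to be determined. It would also be interesting to know whether a covering lemma of this kind can replace dual fitting when estimates arrive late [6], or when jobs are revealed gradually [8].
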